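\documentclass{article}
\usepackage[letterpaper, margin=1.2truein]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cx}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sodd}{s_{\textnormal{odd}}}
\newcommand{\seven}{s_{\textnormal{even}}}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{How much can stable label sets overlap?\\ The optimal Jaccard stability of a deterministic classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bagging followed by the inflated argmax guarantees that the sets of labels returned before and after deleting a training point usually share at least one element. Soloff, Barber and Willett asked about stronger guarantees, in which overlap is measured by the Jaccard index. We determine how far their guarantee can be strengthened. For selecting the top $k$ of $L$ labels, the best Jaccard index that a deterministic method can guarantee without assumptions is $(1-o(1))\sqrt{k/L}$ as $L\to\infty$, uniformly in $k$. For classification this is about $1/\sqrt{L}$, whereas the inflated argmax and all other permutation invariant rules are limited to $1/L$. We construct rules that attain the optimum with the same failure probability as the inflated argmax and a margin that is larger by a constant factor. We also show that for any deterministic selection rule that discards clearly inferior labels, the index can be at most $\sqrt{k/L}$ on all but one of the $n$ deletions. The same threshold holds, with a failure probability that does not vanish as $n$ grows, for classifiers that have unrestricted access to the data.
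\end{abstract}

\section{Introduction}

A classifier is \emph{stable} if its answer is rarely overturned by the removal of one training point. Reporting the label with the highest score is not stable in this sense, since a near-tie can be reversed by a very small change in the scores. \citet{sbw-argmax} addressed this problem with a method that reports a \emph{set} of labels. They stabilize the scores by bagging and then apply a relaxation of the argmax, the inflated argmax. For any base algorithm and any data, the resulting set $\hat S$ intersects most of the leave-one-out sets $\hat S^{\setminus i}$.

Two sets can intersect while having almost nothing in common. For this reason, \citet[Section~5]{sbw-argmax} posed the problem of achieving stricter forms of stability, and suggested the Jaccard index
\[J(A,B)=\frac{|A\cap B|}{|A\cup B|}\]
as a measure of agreement. This index has since been used to evaluate the method and its extensions empirically \citep{liang,edelhertz}. To our knowledge, the only assumption-free guarantees for these methods are the ones that follow by counting: among $L$ labels, one common label gives $J\geq1/L$, and $k$ common labels give $J\geq k/L$. In this paper we show that these values can be improved to their square roots, and no further.

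\subsection{Problem setting}\label{sec:setting}

We follow the notation of \citet{sbw-argmax}. A data set is a sequence $\cd\in(\cx\times[L])^n$, and $\cd^{\setminus i}$ is the same sequence without its $i$th entry. A learning algorithm $\ca$ maps $\cd$ to a score function $\hat p:\cx\to\Delta_{L-1}$, where $\Delta_{L-1}$ is the probability simplex. A \emph{classification algorithm} $\cc$ maps $\cd$ and a test point $x$ to a nonempty set $\hat S=\cc(\cd,x)\subseteq[L]$. A \emph{selection rule} $s$ maps each $w\in\Delta_{L-1}$ to a nonempty subset of $[L]$. All of these maps are deterministic.

A \emph{two-stage} algorithm returns $\hat S=s_n(\hat p(x))$ on a data set of size $n$. We allow the selection rule $s_n$ to depend on $n$. The scores will come from the bagged algorithm $\widetilde\ca_m$, which averages the output of a base algorithm $\ca$ over all bags of $m$ training points. Bags are drawn either with replacement (bootstrapping) or without replacement (subbagging, with $m\leq n-1$), and the same $m$ is used for $\cd$ and $\cd^{\setminus i}$. A given point appears in a bag with probability $p_{n,m}=1-(1-1/n)^m$ in the first case and $p_{n,m}=m/n$ in the second.

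A rule that ignores the scores is perfectly stable, so we need to require that it discard labels that are clearly inferior. Throughout, we fix an integer $k$ with $1\leq k<L$, the number of labels that we would like to identify. Classification is the case $k=1$. We write $w_{[k]}$ for the $k$th largest entry of $w$.

\begin{definition}[Margin]\label{def:margin}
A set $S\subseteq[L]$ has margin $\gamma>0$ for the scores $w$ if $w_j>w_{[k]}-\gamma$ for all $j\in S$. A selection rule $s$ has margin $\gamma$ if $s(w)$ has margin $\gamma$ for every $w\in\Delta_{L-1}$.
\end{definition}

The inflated argmax with parameter $\eps$ has margin $\eps/\sqrt2$ for $k=1$ \citep[Appendix~D]{sbw-argmax}. The same holds for general $k$ for the inflated top-$k$ rule of \citet{liang}. In these methods $\eps$ is of order $n^{-1/2}$, so we are interested in small margins.

\subsection{Overview of main results}

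All of our results concern the threshold
\[\alpha_*=\sqrt{k/L}.\]
First, no selection rule with margin below $1/L$ can guarantee a Jaccard index above $\alpha_*$ after bagging, and a permutation invariant rule cannot guarantee more than $k/L$ (Theorem~\ref{thm:main}). These bounds hold at every sample size, and place no restriction on the size of the returned sets.

Second, the threshold is not an artifact of the two-stage form. There are stable scores for which it applies to every classification algorithm that respects the margin, however that algorithm uses the data (Theorem~\ref{thm:arbitrary}).

Third, the threshold is asymptotically attained, including its leading constant. We give an explicit method for $k=o(L)$ (Theorem~\ref{thm:explicit}), and a method based on derandomized rounding for $k\gg\log L$ (Theorem~\ref{thm:rounding}). For example, in classification with $L=10{,}000$ labels, the inflated argmax guarantees a Jaccard index of $1/10{,}000$, our explicit method guarantees $1/150$, and no method can guarantee more than $1/100$.

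\section{Framework: Jaccard stability}

We begin with the strengthened notion of stability.

\begin{definition}[Jaccard stability]\label{def:jaccard}
A classification algorithm $\cc$ has Jaccard stability $(\alpha,\delta)$ at sample size $n$ if, for every data set $\cd$ of size $n$ and every $x\in\cx$, the sets $\hat S=\cc(\cd,x)$ and $\hat S^{\setminus i}=\cc(\cd^{\setminus i},x)$ satisfy
\[\frac1n\sum_{i=1}^n\one\left\{J(\hat S,\hat S^{\setminus i})<\alpha\right\}\leq\delta.\]
\end{definition}

\subsection{Interpreting the definition}

Two subsets of $[L]$ intersect exactly when their Jaccard index is at least $1/L$. The selection stability of \citet{sbw-argmax} is therefore the case $\alpha=1/L$, and our question is how large $\alpha$ can be while $\delta$ remains small.

One could instead average the index over $i$, as \citet{edelhertz} do. For two-stage algorithms this leads to the same answer: Jaccard stability $(\alpha,\delta)$ gives an average of at least $(1-\delta)\alpha$, and in the example of Theorem~\ref{thm:main}(i) below the average is at most $\alpha_*+1/n$.

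\subsection{From stable scores to overlapping sets}

Our constructions use bagging only through the following result, in which $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}[{\citealp{sbw-resampling}; see \citealp[Section~3.1]{sbw-argmax}}]\label{thm:bagging}
Let $\ca$ be any base algorithm, let $\cd$ have size $n\geq2$, and put $\hat p=\widetilde\ca_m(\cd)$ and $\hat p^{\setminus i}=\widetilde\ca_m(\cd^{\setminus i})$. For any $x$ and $\eps>0$, the fraction of $i\in[n]$ with $\|\hat p(x)-\hat p^{\setminus i}(x)\|\geq\eps$ is at most
\begin{equation}\label{eqn:delta}
\delta=\frac{1-1/L}{(n-1)\eps^2}\cdot\frac{p_{n,m}}{1-p_{n,m}}.
\end{equation}
\end{theorem}

We pair it with a quantitative version of the compatibility condition of \citet{sbw-argmax}.

\begin{definition}[$(\eps,\alpha)$-compatibility]
Two selection rules $s,s'$ are $(\eps,\alpha)$-compatible if $J(s(v),s'(w))\geq\alpha$ whenever $v,w\in\Delta_{L-1}$ and $\|v-w\|<\eps$.
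\end{definition}

The next statement is immediate from Theorem~\ref{thm:bagging}.

\begin{prop}\label{prop:reduction}
If $s_{n-1}$ and $s_n$ are $(\eps,\alpha)$-compatible, then the two-stage algorithm built on $\widetilde\ca_m$ has Jaccard stability $(\alpha,\delta)$ at sample size $n$, with $\delta$ as in~\eqref{eqn:delta}.
\end{prop}

\section{Main results: the optimal overlap}

We state the main theorem first, and then describe its ingredients. A selection rule is \emph{permutation invariant} if permuting the entries of $w$ permutes $s(w)$ in the same way. When we speak of the top $k$ labels, ties are broken by index.

\begin{theorem}\label{thm:main}
Let $1\leq k<L$ and $\alpha_*=\sqrt{k/L}$.
\begin{enumerate}[(i)]
\item Fix any $n\geq2$, any bag size $m$, and any selection rules $s_{n-1},s_n$ with margin $\gamma<1/L$. There are a base algorithm $\ca$ and a data set of size $n$ for which the two-stage algorithm built on $\widetilde\ca_m$ satisfies, at every test point,
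\[J(\hat S,\hat S^{\setminus i})\leq\alpha_*\quad\textnormal{for at least $n-1$ indices $i\in[n]$.}\]
If both rules are permutation invariant, then $\alpha_*$ can be replaced by $k/L$.
\item For each $\eta\in(0,1)$ there are constants $C_\eta$ and $L_\eta$, depending only on $\eta$, with the following property. If $L\geq L_\eta$, then for any $\eps>0$ there are selection rules $(s_n)$ that have margin $C_\eta\eps$ and always include the top $k$ labels, such that for all $n\geq 2$, $m$ and $\ca$, the two-stage algorithm built on $\widetilde\ca_m$ has Jaccard stability $\big((1-\eta)\alpha_*,\delta\big)$ at sample size $n$, with $\delta$ as in~\eqref{eqn:delta}.
\end{enumerate}
\end{theorem}

To compare the two parts, fix $L\geq L_\eta$ and a margin $\gamma<1/L$, and let $n\to\infty$ with $m=\lfloor n/2\rfloor$. At $\alpha=(1-\eta)\alpha_*$ we can achieve $\delta=O(1/n)$. At any $\alpha>\alpha_*$, every selection rule has $\delta\geq1-1/n$. The proofs of the results below are given in the appendices.

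\subsection{The obstruction}

Suppose that $k$ labels lead, and that the remaining labels are nearly tied with each other and slowly catch up. A symmetric rule must admit all of them at once, which gives a Jaccard index of $k/L$. We might hope to do much better by admitting them a few at a time. This requires choosing among nearly tied labels, and the next lemma shows that the choice cannot be made consistently.

\begin{lemma}\label{lem:fixed-point}
There is a continuous map $u:[0,1]^L\to[0,1]^L$, with at least $k$ entries of $u(z)$ equal to $1$ for every $z$, that has the following property. Take any finite triangulation of $[0,1]^L$, and assign to each vertex $y$ a nonempty set $A_y\subseteq\{j:u_j(y)>0\}$. Then there are a simplex of the triangulation, with vertex set $V$, and a distribution $\lambda$ on $V$ such that
\begin{equation}\label{eqn:balanced}
\E_{y\sim\lambda}|A_y\cap B|\leq\alpha_*\,\E_{y\sim\lambda}|A_y\cup B|\quad\textnormal{for all }B\subseteq[L].
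\end{equation}
In particular, for each $B$ there is a vertex $y\in V$ with $J(A_y,B)\leq\alpha_*$.
\end{lemma}

We think of $u(y)$ as a rescaled score vector and of $A_y$ as the set selected there. The lemma produces a cluster of arbitrarily close score vectors such that no set $B$ agrees well with all of their outputs. The proof uses Brouwer's theorem. In the extremal case, it finds a cluster in which $k$ labels are always selected and each other label is selected with frequency $\alpha_*/(1+\alpha_*)$.

\subsection{Classifiers with full access to the data}

A selection rule sees only the scores. A general classification algorithm could use other features of the data to coordinate its choices on $\cd$ and $\cd^{\setminus i}$. For instance, it could extract a seed from the data, or refit the base algorithm on subsets of its choosing. In the worst case, this does not move the threshold.

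\begin{theorem}\label{thm:arbitrary}
Consider subbagging with $(1-\frac1{2L})n\leq m\leq n-1$. There are a finite feature space $\cx$ and a base algorithm $\ca$ with the following property. Fix $x\in\cx$, and let $\cc$ be any classification algorithm such that $\cc(\cd,x)$ has margin $1/L$ for the scores $\widetilde\ca_m(\cd)(x)$ on every data set $\cd$ of size $n$. Then
\begin{enumerate}[(i)]
\item on some data set of size $n$, $J(\hat S,\hat S^{\setminus i})\leq\alpha_*$ for at least $n/(2L+2)$ indices $i$;
\item on some data set of size $n$, $J(\hat S,\hat S^{\setminus i})<4\alpha_*$ for at least $n/8$ indices $i$.
\end{enumerate}
\end{theorem}

The scores in this theorem can be very stable. For $n\geq 2L$ and $m=n-\lfloor n/(2L)\rfloor$, the value~\eqref{eqn:delta} is at most $4L/((n-1)\eps^2)$. Theorem~\ref{thm:main}(ii) then gives $\delta\to0$ at $\alpha=(1-\eta)\alpha_*$ as $n\to\infty$, while for $\alpha>\alpha_*$ no classification algorithm that respects the margin has $\delta\to0$.

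\subsection{An explicit method}\label{sec:explicit}

We now turn to the constructions. Given $\eps>0$, define the \emph{depth} of label $j$ as
\[d_j(w)=\frac{w_{[k]}-w_j}{\sqrt2\,\eps}.\]
The numerator is the $k$th largest of the differences $w_\ell-w_j$, and each difference changes by at most $\sqrt2\|v-w\|$ when $w$ is replaced by $v$. Hence
\begin{equation}\label{eqn:depth}
\|v-w\|<\eps\ \Longrightarrow\ |d_j(v)-d_j(w)|<1\textnormal{ for all }j.
\end{equation}

Let $b=\lceil\sqrt{L/k}\rceil$, $c=\lceil\sqrt b\rceil$ and $q=\lceil\sqrt c\rceil$. Since $kb^2\geq L$, we can fix a partition of $[L]$ into at most $kb$ \emph{groups} of size at most $b$. We split each group into at most $c$ \emph{cells} of size at most $c$. Given $w$, order the labels by decreasing score, breaking ties by index. The \emph{leader} of a group or cell is its first label in this order, and its depth is the depth of its leader. We order the groups by their leaders, and likewise the cells.

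\begin{definition}[Alternating rules]\label{def:alternating}
The set $\sodd(w)$ consists of the labels of depth less than $3$ that either lead a group or lie in one of the first $k$ cells (any cell, if there are fewer than $k$).

Call $w$ crowded if at least $kq$ groups have depth less than $2$. If $w$ is crowded, $\seven(w)$ consists of the labels of depth less than $4$ in the first $kq$ groups. Otherwise, $\seven(w)$ consists of the top $k$ labels together with the leaders of all cells of depth less than $2$.
\end{definition}

We use $\sodd$ at odd sample sizes and $\seven$ at even ones. Both can be computed by sorting the scores.

\begin{theorem}\label{thm:explicit}
The rules $\sodd$ and $\seven$ have margin $4\sqrt2\,\eps$, always include the top $k$ labels, and are $(\eps,1/Q)$-compatible, where
\[Q=b+c(q+1)=\sqrt{L/k}\,\Big(1+O\big((k/L)^{1/8}\big)\Big).\]
Moreover, the single rule $s(w)=\sodd(w)\cup\seven(w)$ is $(\eps,1/(2Q))$-compatible with itself.
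\end{theorem}

\subsection{Derandomizing independent rounding}

The explicit method has the optimal constant when $k/L\to0$. For the remaining range we use a different idea, which also explains the value of $\alpha_*$. Suppose that we draw two sets independently, each containing label $j$ with probability $a_j$. The expected sizes of their intersection and union are $\sum_ja_j^2$ and $\sum_j(2a_j-a_j^2)$. If at least $k$ of the $a_j$ equal $1$, then
\begin{equation}\label{eqn:independent}
\sum_ja_j^2\geq\alpha_*\sum_j(2a_j-a_j^2).
\end{equation}
Indeed, $(1+\alpha_*)a^2-2\alpha_*a$ equals $1-\alpha_*$ at $a=1$ and is never below $-\alpha_*^2/(1+\alpha_*)$, while $k(1-\alpha_*)=(L-k)\alpha_*^2/(1+\alpha_*)$. Thus $\alpha_*$ is the overlap achieved, in expectation, by two draws that make no attempt to coordinate. The next result shows that one deterministic rule can nearly match this for all pairs of nearby scores at once.

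\begin{theorem}\label{thm:rounding}
There is a universal constant $C$ such that the following holds. Let $\eta\in(0,1)$ and $\eps>0$, and suppose $k\geq C\eta^{-2}\log(L/\eta)$. Then there is a selection rule that has margin $C\eps\,\eta^{-1}\log\big(2L/(\eta k)\big)$, always includes the top $k$ labels, and is $(\eps,(1-\eta)\alpha_*)$-compatible with itself.
\end{theorem}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Part (i) is derived from Lemma~\ref{lem:fixed-point} in Appendix~\ref{app:two-stage}. For part (ii), Theorem~\ref{thm:explicit} gives a number $\tau>0$, depending only on $\eta$, such that $1/Q\geq(1-\eta)\alpha_*$ whenever $k\leq\tau L$. In that range we use the alternating rules. If $k>\tau L$ and $L$ is large enough in terms of $\eta$, then Theorem~\ref{thm:rounding} applies and gives a rule with margin $C\eps\eta^{-1}\log(2/(\eta\tau))$, which we use at every sample size. In both cases, Proposition~\ref{prop:reduction} completes the proof.

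\section{Discussion}

\paragraph{Related work.}
The closest work is that of \citet{sbw-argmax}, from which we take the question, the two-stage framework and the reduction in Proposition~\ref{prop:reduction}. Their method was extended to model selection by \citet{adrian}, and to top-$k$ selection and ranking by \citet{liang}. The inflated argmax and the inflated top-$k$ rule are permutation invariant, so by Theorem~\ref{thm:main}(i) the values $1/L$ and $k/L$ cannot be improved for them when $\eps$ is small. This is consistent with the experiments of \citet{edelhertz}, in which the inflated argmax is much less helpful under the Jaccard index than under weaker measures. Similarity indices are also standard in feature selection \citep{nogueira}. In that setting, \citet{sun} bound the agreement between selections made on \emph{independent} data sets under testing constraints. Their limits come from sampling noise, whereas ours hold for arbitrarily close scores.

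Several of our tools are borrowed. Fixed-point theorems are used to prove lower bounds for list replicability by \citet{chase} and \citet{dixon}. Lemma~\ref{lem:fixed-point} is in the spirit of the theorem of \citet{shapley} on balanced families, and averaging over such a family is familiar from the load bound for quorum systems \citep{naor}. Those arguments bound the number or the size of the output sets. Here both are unrestricted, and the work lies in reaching the particular nonuniform frequencies at which overlap is smallest. The use of Ramsey's theorem to make an arbitrary algorithm behave canonically follows \citet{yao} and \citet{alon}. The fact that a whole group meets any set of group representatives is the basis of grid quorum systems \citep{maekawa,cheung}. Finally, choosing a rounding from a short list according to the input appears in \citet{hoza}, and our treatment of high-degree vertices in Appendix~\ref{app:rounding} resembles the vertex cover argument of \citet{buss}.

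\paragraph{Overview, limitations and open questions.}
The guarantee of one common label can be improved by a factor of about $\sqrt L$ in the Jaccard index, and doing so requires treating the labels asymmetrically. Unlike selection stability, a Jaccard guarantee at small margins cannot be made independent of the number of classes.

Our impossibility results are worst-case statements, and the base algorithms in their proofs are artificial. They concern deterministic methods, which include randomized methods whose seed is fixed before the data are chosen. If one instead averages over a seed shared by $\cd$ and $\cd^{\setminus i}$, then correlated sampling \citep{broder,kleinberg} lets close score vectors return the same label with high probability. They also concern margins of at most $1/L$, which our constructions reach once $n$ is of order $L^2/\delta$ (with $m=n/2$). We do not determine the optimal overlap for larger margins.

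Two further questions remain. If the selection rule may not depend on $n$, our bounds match when $k\gg\log L$, but they are asymptotically a factor of two apart when $k=1$. Also, Theorem~\ref{thm:arbitrary} uses large bags, and we do not know whether it extends to $m=n/2$.

\appendix

\section{Proofs of the impossibility results}

\subsection{Proof of Lemma~\ref{lem:fixed-point}}

\paragraph{Step 1: defining the map.}
For $z\in[0,1]^L$ and $j\in[L]$, let
\[\kappa_j(z)=j-1+\sum_{\ell>j}(2z_\ell-1)_+,\qquad u_j(z)=\min\big\{1,\ 2z_j+(k-\kappa_j(z))_+\big\}.\]
This map is continuous. Suppose that fewer than $k$ entries of $u(z)$ equal $1$, and let $j$ be the smallest index with $u_j(z)<1$. We have $u_\ell(z)=1$ for all $\ell<j$, and also for all $\ell>j$ with $z_\ell\geq1/2$. Therefore
\[\kappa_j(z)\leq j-1+|\{\ell>j:z_\ell\geq1/2\}|\leq k-1.\]
This gives $u_j(z)=1$, a contradiction.

\paragraph{Step 2: finding the simplex.}
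Let $\beta=\alpha_*/(1+\alpha_*)\in(0,1/2)$. Since $\alpha_*^2(L-k)=k(1-\alpha_*^2)$, we have
\begin{equation}\label{eqn:beta}
\beta^2(L-k)=k\,\frac{1-\alpha_*}{1+\alpha_*}=k(1-2\beta).
\end{equation}
Let $\pi:[0,1]^L\to[0,1]^L$ be the continuous map that sends each vertex $y$ to the indicator vector of $A_y$ and is affine on each simplex. By Brouwer's theorem, there is a point $z\in[0,1]^L$ with
\[z_j=\min\big\{1,\ (z_j+\beta-\pi_j(z))_+\big\}\quad\textnormal{for all }j.\]
Writing $\pi_j=\pi_j(z)$, it follows that
\begin{equation}\label{eqn:complementary}
z_j>0\ \Longrightarrow\ \pi_j\leq\beta,\qquad z_j<1\ \Longrightarrow\ \pi_j\geq\beta.
\end{equation}
Let $V$ be the vertex set of the simplex that contains $z$ in its relative interior, and write $z=\sum_{y\in V}\lambda_yy$ as a convex combination with all $\lambda_y>0$. Then $\pi_j=\Pr_{y\sim\lambda}\{j\in A_y\}$.

\paragraph{Step 3: counting the boundary coordinates.}
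Let $Z_0=\{j:z_j=0\}$ and $Z_1=\{j:z_j=1\}$. Since all $\lambda_y$ are positive, every $y\in V$ agrees with $z$ on $Z_0\cup Z_1$. We claim that if $Z_0\neq\varnothing$, then $|Z_0\cup Z_1|\leq k$.

Let $j=\max Z_0$. By~\eqref{eqn:complementary}, $\pi_j>0$, so $j\in A_y$ for some $y\in V$. Thus $u_j(y)>0$ while $y_j=0$, which forces $\kappa_j(y)<k$. On the other hand, $\kappa_j(y)$ is at least the integer $j-1+|\{\ell\in Z_1:\ell>j\}|$. Hence
\[|Z_0\cup Z_1|\leq j+|\{\ell\in Z_1:\ell>j\}|\leq k.\]

\paragraph{Step 4: bounding the overlap.}
We show that every $B\subseteq[L]$ satisfies
\begin{equation}\label{eqn:key}
\sum_{j\in B}(\pi_j-\beta)-\beta\sum_{j\in[L]}\pi_j\leq0.
\end{equation}
If $Z_0=\varnothing$, then $\pi_j\leq\beta$ for all $j$ and~\eqref{eqn:key} is immediate. Otherwise, by Step 3 and~\eqref{eqn:complementary}, at least $L-k$ indices outside $Z_0$ have $\pi_j=\beta$. Moreover, $\pi_j-\beta$ is nonnegative on $Z_0$ and nonpositive elsewhere. The left side of~\eqref{eqn:key} is therefore at most
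\[\sum_{j\in Z_0}\big((1-\beta)\pi_j-\beta\big)-\beta^2(L-k)\leq k(1-2\beta)-\beta^2(L-k)=0,\]
where we used $\pi_j\leq1$, $|Z_0|\leq k$ and~\eqref{eqn:beta}.

Inequality~\eqref{eqn:key} says that $\E|A_y\cap B|\leq\beta\,\E(|A_y|+|B|)$. Substituting $|A_y|+|B|=|A_y\cap B|+|A_y\cup B|$ and using $\beta/(1-\beta)=\alpha_*$ gives~\eqref{eqn:balanced}.

\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{app:two-stage}

We first check that bagging can produce any sufficiently close pair of score vectors. Let $\theta=p_{n-1,m}-p_{n,m}$, which is positive for both types of bagging.

\begin{lemma}\label{lem:realize}
Suppose $v,w\in\Delta_{L-1}$ satisfy $|v_j-w_j|\leq\theta w_j$ for all $j$. Then there are a base algorithm and a data set of size $n$ whose bagged scores satisfy $\hat p(x)=w$ and $\hat p^{\setminus i}(x)=v$ for all $x$ and all $i\geq2$.
\end{lemma}
\begin{proof}
Let $e=(v-w)/\theta$. Its entries sum to zero and satisfy $|e_j|\leq w_j$, so both $w^-=w-p_{n,m}e$ and $w^+=w+(1-p_{n,m})e$ lie in $\Delta_{L-1}$. Let $\ca$ return the constant function $w^+$ if its training set contains a point with label $1$, and $w^-$ otherwise. Let the first point of $\cd$ have label $1$ and let all the others have label $2$. Then $\hat p(x)=w^-+p_{n,m}e=w$, and $\hat p^{\setminus i}(x)=w^-+p_{n-1,m}e=v$ for $i\geq2$.
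\end{proof}

For $a\in[0,1]^L$ with mean entry $\bar a$, define
\begin{equation}\label{eqn:psi}
\psi_\gamma(a)=\tfrac1L\one+\gamma(a-\bar a\one).
\end{equation}
For $\gamma\leq1/L$, this vector lies in $\Delta_{L-1}$ and its entries are at least $1/L-\gamma$. If at least $k$ entries of $a$ equal $1$, then $\psi_\gamma(a)_{[k]}-\psi_\gamma(a)_j=\gamma(1-a_j)$. In that case,
\begin{equation}\label{eqn:support}
\textnormal{$S$ has margin $\gamma$ for $\psi_\gamma(a)$}\ \Longrightarrow\ S\subseteq\{j:a_j>0\}.
\end{equation}
Put $\rho=\theta(1/L-\gamma)>0$. By Lemma~\ref{lem:realize}, it suffices to find $v,w$ in the range of $\psi_\gamma$ such that $\|v-w\|_\infty\leq\rho$ and $J(s_{n-1}(v),s_n(w))$ obeys the stated bound.

\paragraph{General rules.}
By uniform continuity, we can triangulate $[0,1]^L$ so finely that each entry of $\psi_\gamma\circ u$ varies by at most $\rho$ on each simplex. Let $A_y=s_{n-1}(\psi_\gamma(u(y)))$. By~\eqref{eqn:support}, Lemma~\ref{lem:fixed-point} applies and gives a vertex set $V$. Choose any $y_0\in V$, and let $w=\psi_\gamma(u(y_0))$ and $B=s_n(w)$. Some $y\in V$ has $J(A_y,B)\leq\alpha_*$, and we take $v=\psi_\gamma(u(y))$.

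\paragraph{Permutation invariant rules.}
Let $w(t)=\psi_\gamma(t\one_{[k]})$ for $t\in[0,1]$, where $\one_{[k]}$ is the indicator vector of $[k]$. By invariance, each rule returns one of $[k]$, $[L]\setminus[k]$ and $[L]$ at $w(t)$. Both rules return $[L]$ at $t=0$, and by~\eqref{eqn:support} both return $[k]$ at $t=1$. Take an integer $N\geq1/\rho$, and apply $s_n$ and $s_{n-1}$ alternately at $w(0),w(1/N),\dots,w(1)$. There must be two consecutive outputs of which exactly one is $[k]$. Their Jaccard index is $0$ or $k/L$, as required.

\subsection{Proof of Theorem~\ref{thm:arbitrary}}

A \emph{pattern} is a finite linearly ordered set in which each $m$-element subset carries a mark from the finite set $\{0,1\}^L$. Each subset of a pattern is again a pattern. A \emph{copy} of a pattern $F$ in a pattern $H$ is a subset of $H$ that is isomorphic to $F$, by a bijection preserving the order and the marks. We use the Ramsey theorem for ordered structures.

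\begin{theorem}[\citealp{nesetril,abramson}]\label{thm:ramsey}
For any patterns $F,G$ and any integer $R\geq1$, there is a pattern $H$ such that, for every coloring of the copies of $F$ in $H$ with $R$ colors, some copy of $G$ in $H$ has all of its copies of $F$ in the same color.
\end{theorem}

\paragraph{Step 1: constructing the base algorithm.}
Let $G_0$ be a pattern that contains a copy of every pattern on $n$ points. (Place one representative of each type after another, and mark the remaining $m$-subsets arbitrarily.) Let $F_1,\dots,F_T$ list the patterns on $n-1$ points up to isomorphism. For $t=1,\dots,T$, obtain $G_t$ from Theorem~\ref{thm:ramsey} with $F=F_t$, $G=G_{t-1}$ and $R=2^L$.

Let $\cx$ be the set of points of $G_T$. If a training set consists of $m$ points with distinct features, and this $m$-subset of $\cx$ has mark $a$, then $\ca$ returns the constant function $\psi_{1/L}(a)$ defined in~\eqref{eqn:psi}. On any other input it returns the uniform vector. We identify a subset of $\cx$ with the data set that lists its elements in increasing order, all with label $1$.

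Now fix $x$ and $\cc$, and color each $(n-1)$-subset $\cd'$ of $\cx$ by $\cc(\cd',x)$. Passing in turn to copies of $G_{T-1},\dots,G_0$, we obtain a copy $G$ of $G_0$ such that
\begin{equation}\label{eqn:homogeneous}
\cc(\cd',x)=\cc(\cd'',x)\quad\textnormal{whenever $\cd',\cd''\subseteq G$ are isomorphic and have $n-1$ points.}
\end{equation}

\paragraph{Step 2: constructing the data sets.}
List the $m$-subsets of $[n]$ as $r_1,\dots,r_N$, where $N=\binom nm$. Triangulate $[0,1]^L$ so finely that each $u_j$ varies by less than $1/N$ on each simplex. For each vertex $y$, define a pattern $P_y$ on $[n]$ by giving $r_t$ the mark
\[\big(\one\{t\leq Nu_j(y)\}\big)_{j\in[L]}.\]
Choose a copy $\cd_y$ of $P_y$ in $G$, and let $A_y=\cc(\cd_y,x)$.

Since $\psi_{1/L}$ is affine, the subbagged scores on $\cd_y$ are $\psi_{1/L}(a)$, where $a_j=\lfloor Nu_j(y)\rfloor/N$. At least $k$ of the $a_j$ equal $1$, so~\eqref{eqn:support} gives $A_y\subseteq\{j:u_j(y)>0\}$. Let $V$ and $\lambda$ be given by Lemma~\ref{lem:fixed-point}, and note that $|V|\leq L+1$.

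\paragraph{Step 3: finding deletions that remove all differences.}
Fix $j$. The $j$th bit of the mark of $r_t$ depends on $y\in V$ only if
\[\min_{y\in V}Nu_j(y)<t\leq\max_{y\in V}Nu_j(y),\]
which holds for at most one integer $t$. Hence at most $L$ of the subsets $r_t$ have a mark that depends on $y\in V$. Let $I$ be the set of indices $i\in[n]$ that lie in all of these subsets. Then
\[|I|\geq n-L(n-m)\geq n/2.\]
For each $i\in I$, the patterns $\cd_y^{\setminus i}$, $y\in V$, are isomorphic. By~\eqref{eqn:homogeneous}, the set $B_i=\cc(\cd_y^{\setminus i},x)$ is the same for all $y\in V$. On the data set $\cd_y$ we therefore have $J(\hat S,\hat S^{\setminus i})=J(A_y,B_i)$ for all $i\in I$.

\paragraph{Step 4: counting unstable deletions.}
By Lemma~\ref{lem:fixed-point}, for each $i\in I$ some $y\in V$ has $J(A_y,B_i)\leq\alpha_*$. One vertex $y$ must serve for at least $|I|/(L+1)$ indices, which proves (i).

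For (ii), let $\mu=\E_{y\sim\lambda}|A_y|$, and define a second distribution on $V$ by $\lambda'_y=\lambda_y|A_y|/\mu$. For nonempty $B$, inequality~\eqref{eqn:balanced} gives $\E_{y\sim\lambda}|A_y\cap B|\leq2\alpha_*\max\{\mu,|B|\}$. Since $|A_y\cup B|$ is at least $|B|$ and at least $|A_y|$, we also have
\[\E_{y\sim\lambda}J(A_y,B)\leq\frac{\E_{y\sim\lambda}|A_y\cap B|}{|B|},\qquad\E_{y\sim\lambda'}J(A_y,B)\leq\frac{\E_{y\sim\lambda}|A_y\cap B|}{\mu}.\]
One of these two expectations is thus at most $2\alpha_*$. By Markov's inequality, $J(A_y,B)<4\alpha_*$ with probability at least $1/4$ when $y$ is drawn from $(\lambda+\lambda')/2$. This distribution does not depend on $B$. Summing over $B=B_i$ for $i\in I$, we find a vertex $y$ with $J(A_y,B_i)<4\alpha_*$ for at least $|I|/4\geq n/8$ indices.

\section{Proofs for the constructions}

\subsection{Proof of Theorem~\ref{thm:explicit}}

Every selected label has depth less than $4$, which gives the margin. The top $k$ labels have depth at most $0$, and they lie in the first $k$ cells and in the first $k$ groups. Hence both rules include them. We also note that
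\begin{equation}\label{eqn:sizes}
|\sodd(v)|\leq k(b+c)\ \textnormal{ for all $v$},\qquad\textnormal{and}\qquad kqb+k(b+c)\leq kqQ,
\end{equation}
where the second inequality holds because $b\leq c^2\leq cq^2$.

Now let $\|v-w\|<\eps$. The depth of a group or cell is the minimum depth of its labels. By~\eqref{eqn:depth}, the depth of every label, cell and group therefore differs by less than $1$ between $v$ and $w$.

\paragraph{Case 1: $w$ is crowded.}
Consider one of the first $kq$ groups under $w$. It has depth less than $2$ under $w$, and thus less than $3$ under $v$. Its leader under $v$ therefore belongs to $\sodd(v)$. This label has depth less than $4$ under $w$, so it also belongs to $\seven(w)$. Hence the two sets share at least $kq$ labels. Since $|\seven(w)|\leq kqb$, their union has size at most $kqQ$ by~\eqref{eqn:sizes}.

\paragraph{Case 2: $w$ is not crowded.}
We first show that the two sets share at least $k$ labels. Suppose that at least $k$ cells have depth less than $1$ under $v$. Then each of the first $k$ cells under $v$ has depth less than $2$ under $w$, so its leader under $w$ belongs to $\seven(w)$. This label has depth less than $3$ under $v$, so it belongs to $\sodd(v)$ as well.

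Suppose instead that fewer than $k$ cells have depth less than $1$ under $v$. Then $\sodd(v)$ contains every label of depth less than $1$ under $v$. This includes the top $k$ labels under $w$, which belong to $\seven(w)$.

To bound the union, note that a cell of depth less than $2$ lies in a group of depth less than $2$. Under $w$ there are thus at most $kqc$ such cells. So $|\seven(w)|\leq k+kqc$, and the union has size at most $k(b+c)+(k+kqc)-k=kQ$.

\medskip
In both cases, $J(\sodd(v),\seven(w))\geq1/Q$. The expansion of $Q$ follows from $b\leq\sqrt{L/k}+1$ and $c(q+1)=O(b^{3/4})$.

Finally, consider $s=\sodd\cup\seven$. Taking $v=w$ above shows that $|s(w)|\leq kqQ$ for all $w$, and that $|s(w)|\leq kQ$ if $w$ is not crowded. Let $\|v-w\|<\eps$. If either vector is crowded, Case 1 gives $|s(v)\cap s(w)|\geq kq$, while $|s(v)\cup s(w)|\leq2kqQ$. If neither is crowded, Case 2 gives $|s(v)\cap s(w)|\geq k$, while $|s(v)\cup s(w)|\leq2kQ$. Thus $J(s(v),s(w))\geq1/(2Q)$.

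\subsection{Proof of Theorem~\ref{thm:rounding}}\label{app:rounding}

We will convert depths into inclusion probabilities, and round these with a seed chosen from a fixed list. The difficulty is that nearby score vectors may choose different seeds, and each choice must be made without knowing the other.

\paragraph{Step 1: inclusion probabilities.}
Let $\zeta=\eta/4$ and
\[M=5+\left\lceil\frac{4\log(2/(\zeta\alpha_*))}{\log(1+\zeta)}\right\rceil=O\Big(\eta^{-1}\log\frac{2L}{\eta k}\Big).\]
Define a nonincreasing function on the integers by
\[\phi(\ell)=\begin{cases}1,&\ell\leq2,\\(1+\zeta)^{-(\ell-2)/4},&2<\ell\leq M,\\0,&\ell>M.\end{cases}\]
Writing $f(a)=a(2-a)$, we claim that
\begin{equation}\label{eqn:ramp}
f(\phi(\ell-2))\leq(1+\zeta)f(\phi(\ell+2))+\zeta\alpha_*\quad\textnormal{for all integers }\ell.
\end{equation}
If $\ell+2\leq M$, this holds because $\phi(\ell+2)\leq\phi(\ell-2)\leq(1+\zeta)\phi(\ell+2)$. Otherwise, $f(\phi(\ell-2))\leq2\phi(M-3)\leq\zeta\alpha_*$ by the choice of $M$.

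Let $h_j(w)$ be $\lceil d_j(w)\rceil$ clipped to the interval $[0,M+1]$. Then $h(w)$ lies in the set $\mathcal H$ of vectors in $\{0,\dots,M+1\}^L$ that have at least $k$ zero entries. By~\eqref{eqn:depth}, $\|v-w\|<\eps$ implies $\|h(v)-h(w)\|_\infty\leq1$.

\paragraph{Step 2: conflicts between seeds.}
Let $T=7L^2$, and draw seeds $\xi^1,\dots,\xi^T$ independently and uniformly from $(0,1)^L$. For $h\in\mathbb Z^L$, let
\[S_t(h)=\{j:\xi^t_j\leq\phi(h_j)\}.\]
These sets shrink as $h$ increases coordinatewise. For $h\in\mathcal H$ and $r\in\{1,2\}$, define a graph $\Gamma_r(h)$ on $[T]$, with loops allowed, by joining $t$ and $t'$ if
\[|S_t(h+r\one)\cap S_{t'}(h+r\one)|<(1-\eta)\alpha_*\,|S_t(h-r\one)\cup S_{t'}(h-r\one)|.\]
Monotonicity gives two facts for $h,h'\in\mathcal H$ with $\|h-h'\|_\infty\leq1$:
\begin{enumerate}[(a)]
\item $\Gamma_1(h)$ is a subgraph of $\Gamma_2(h')$;
\item if $t$ and $t'$ are not joined in $\Gamma_1(h)$, then $J(S_t(h),S_{t'}(h'))\geq(1-\eta)\alpha_*$.
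\end{enumerate}

\paragraph{Step 3: each conflict is unlikely.}
Fix $h\in\mathcal H$ and $t,t'\in[T]$, possibly equal. Let $I$ and $U$ be the sizes of the intersection and the union in the definition of $\Gamma_2(h)$. Each is a sum of $L$ independent Bernoulli variables. Put $a_j=\phi(h_j+2)$ and $\mu=\sum_ja_j^2$. At least $k$ of the $a_j$ equal $1$, so $\mu\geq k$.

Whether or not $t=t'$, we have $\E I\geq\mu$ and $\E U\leq\sum_jf(\phi(h_j-2))$. By~\eqref{eqn:ramp}, \eqref{eqn:independent} and $\alpha_*^2L=k$,
\[\alpha_*\E U\leq(1+\zeta)\alpha_*\sum_jf(a_j)+\zeta\alpha_*^2L\leq(1+\zeta)\mu+\zeta k\leq(1+2\zeta)\mu.\]
The multiplicative Chernoff bounds now show that, with probability at least $1-2e^{-\zeta^2k/3}$,
\[I\geq(1-\zeta)\mu\qquad\textnormal{and}\qquad U\leq(1+\zeta)(1+2\zeta)\mu/\alpha_*.\]
On this event, $I\geq(1-4\zeta)\alpha_*U=(1-\eta)\alpha_*U$. Hence $t$ and $t'$ are joined in $\Gamma_2(h)$ with probability at most $2e^{-\eta^2k/48}$.

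\paragraph{Step 4: a few seeds cover all conflicts.}
Vertex-disjoint edges, including loops, involve different seeds and so occur independently. The probability that some $\Gamma_2(h)$, $h\in\mathcal H$, has $L$ vertex-disjoint edges is therefore at most
\[(M+2)^L\big(T^2\cdot2e^{-\eta^2k/48}\big)^L=\big(98(M+2)L^4e^{-\eta^2k/48}\big)^L.\]
Since $M=O(L/\eta^2)$, this is less than $1$ when $k\geq C\eta^{-2}\log(L/\eta)$ with $C$ large enough. Fix seeds for which the event does not occur. For each $h\in\mathcal H$, let $W(h)$ be the set of endpoints of a maximal family of vertex-disjoint edges in $\Gamma_2(h)$. Then $|W(h)|\leq2L$, and every edge of $\Gamma_2(h)$ has an endpoint in $W(h)$. By (a), so does every edge of $\Gamma_1(h)$.

\paragraph{Step 5: choosing a seed.}
Call an index in $[T]$ \emph{light for $h$} if it has at most $2L$ neighbors in $\Gamma_1(h)$. Let $t(h)$ be the smallest index that lies outside $W(h)$ and is not joined in $\Gamma_1(h)$ to a light element of $W(h)$. Such an index exists, since at most $2L+4L^2<T$ indices are excluded. All neighbors of $t(h)$ in $\Gamma_1(h)$ lie in $W(h)$, so none of them is light for $h$.

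Now let $h'\in\mathcal H$ satisfy $\|h-h'\|_\infty\leq1$. Since $t(h')\notin W(h')$, all of its neighbors in $\Gamma_2(h')$ lie in $W(h')$, and there are at most $2L$ of them. By (a), $t(h')$ is light for $h$. It is therefore not a neighbor of $t(h)$ in $\Gamma_1(h)$, and (b) gives
\[J\big(S_{t(h)}(h),S_{t(h')}(h')\big)\geq(1-\eta)\alpha_*.\]

Define $s(w)=S_{t(h(w))}(h(w))$. By the last display and Step 1, this rule is $(\eps,(1-\eta)\alpha_*)$-compatible with itself. It includes every label of depth at most $0$, since $\phi(0)=1$. It excludes every label of depth greater than $M$, since $\phi(M+1)=0$. Thus it has margin $\sqrt2(M+1)\eps$, which completes the proof.

\begin{thebibliography}{99}

\bibitem[Abramson and Harrington(1978)]{abramson}
Abramson, F.~G. and Harrington, L.~A. (1978). Models without indiscernibles. \emph{Journal of Symbolic Logic}, 43(3):572--600.

\bibitem[Adrian et~al.(2024)]{adrian}
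Adrian, M., Soloff, J.~A., and Willett, R. (2024). Stabilizing black-box model selection with the inflated argmax. arXiv:2410.18268.

\bibitem[Alon et~al.(2019)]{alon}
Alon, N., Livni, R., Malliaris, M., and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. In \emph{Proceedings of STOC}.

\bibitem[Broder(1997)]{broder}
Broder, A.~Z. (1997). On the resemblance and containment of documents. In \emph{Compression and Complexity of Sequences}.

\bibitem[Buss and Goldsmith(1993)]{buss}
Buss, J.~F. and Goldsmith, J. (1993). Nondeterminism within P. \emph{SIAM Journal on Computing}, 22(3):560--572.

\bibitem[Chase et~al.(2023)]{chase}
Chase, Z., Moran, S., and Yehudayoff, A. (2023). Replicability and stability in learning. arXiv:2304.03757.

\bibitem[Cheung et~al.(1992)]{cheung}
Cheung, S.~Y., Ammar, M.~H., and Ahamad, M. (1992). The grid protocol: a high performance scheme for maintaining replicated data. \emph{IEEE Transactions on Knowledge and Data Engineering}, 4(6):582--592.

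\bibitem[Dixon et~al.(2023)]{dixon}
Dixon, P., Pavan, A., Vander~Woude, J., and Vinodchandran, N.~V. (2023). List and certificate complexities in replicable learning. arXiv:2304.02240.

\bibitem[Edelhertz et~al.(2026)]{edelhertz}
Edelhertz, B., Nguyen, S.~D., and McCormick, T.~H. (2026). Evaluating ensemble methods for algorithmic stability under data perturbations. \emph{Transactions on Machine Learning Research}. arXiv:2611.33375.

\bibitem[Hoza and Klivans(2018)]{hoza}
Hoza, W.~M. and Klivans, A.~R. (2018). Preserving randomness for adaptive algorithms. In \emph{Proceedings of APPROX/RANDOM}.

\bibitem[Kleinberg and Tardos(2002)]{kleinberg}
Kleinberg, J. and Tardos, \'E. (2002). Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. \emph{Journal of the ACM}, 49(5):616--639.

\bibitem[Liang et~al.(2025)]{liang}
Liang, R., Soloff, J.~A., Barber, R.~F., and Willett, R. (2025). Assumption-free stability for ranking problems. arXiv:2506.02257.

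\bibitem[Maekawa(1985)]{maekawa}
Maekawa, M. (1985). A $\sqrt N$ algorithm for mutual exclusion in decentralized systems. \emph{ACM Transactions on Computer Systems}, 3(2):145--159.

\bibitem[Naor and Wool(1998)]{naor}
Naor, M. and Wool, A. (1998). The load, capacity, and availability of quorum systems. \emph{SIAM Journal on Computing}, 27(2):423--447.

\bibitem[Ne\v{s}et\v{r}il and R\"odl(1977)]{nesetril}
Ne\v{s}et\v{r}il, J. and R\"odl, V. (1977). Partitions of finite relational and set systems. \emph{Journal of Combinatorial Theory, Series A}, 22(3):289--312.

\bibitem[Nogueira et~al.(2018)]{nogueira}
Nogueira, S., Sechidis, K., and Brown, G. (2018). On the stability of feature selection algorithms. \emph{Journal of Machine Learning Research}, 18(174):1--54.

\bibitem[Shapley(1973)]{shapley}
Shapley, L.~S. (1973). On balanced games without side payments. In \emph{Mathematical Programming}, pages 261--290. Academic Press.

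\bibitem[Soloff et~al.(2024a)]{sbw-argmax}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024a). Building a stable classifier with the inflated argmax. arXiv:2405.14064.

\bibitem[Soloff et~al.(2024b)]{sbw-resampling}
Soloff, J.~A., Barber, R.~F., and Willett, R. (2024b). Stability via resampling: statistical problems beyond the real line. arXiv preprint.

\bibitem[Sun and Melikechi(2026)]{sun}
Sun, Q. and Melikechi, O. (2026). Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638.

\bibitem[Yao(1981)]{yao}
Yao, A.~C. (1981). Should tables be sorted? \emph{Journal of the ACM}, 28(3):615--628.

\end{thebibliography}

\end{document}
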